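\documentclass[11pt, a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bool}{\{0,1\}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Largest Advantage of Quantum Examples\\ in Distribution-Free Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum examples save only a constant factor in the sample complexity of PAC learning, and Belovs showed that they give no efficient distribution-free junta tester.
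We determine how much they can help in distribution-free testing of general properties of Boolean functions on $N$ points.

For every $s(N)=o(N/\log N)$, we construct a property that is testable with a constant number of quantum examples but requires $s(N)$ classical ones.
This is optimal: every property testable with a constant number of quantum examples is testable with $o(N/\log N)$ classical ones.
When the distribution is known, the largest gap is only constant versus $\Theta(\sqrt N)$.

We also show that replacing quantum examples by classical samples can raise the complexity from constant to $N^{\Omega(1)}$ even if the tester has quantum membership queries.
\end{abstract}

\section{Introduction}

An algorithm often has no control over the data it receives, and knows nothing about the distribution this data comes from.
How much does it gain if the data arrives in superposition?
We study this question for property testing, where the task is to tell functions that have a property $\cP$ from functions that are $\eps$-far from all members of $\cP$.
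Throughout the paper, the input is a function $f\colon\bool^n\to\bool$, and $N=2^n$.

\paragraph{Quantum Examples.}
A quantum example, introduced by Bshouty and Jackson~\cite{BJ}, is a copy of the state $\sum_x\sqrt{\cD_x}\ket x\ket{f(x)}$, where $\cD$ is a probability distribution.
For uniform $\cD$, this is a powerful resource.
At{\i}c{\i} and Servedio~\cite{AS} test $k$-juntas with $O(k/\eps)$ quantum examples, where exponentially many classical examples are needed.
Caro, Naik, and Slote~\cite{CNS} obtain testers for monotonicity, symmetry, and triangle-freeness, and ask how far this advantage extends.

The picture changes if $\cD$ is arbitrary and unknown.
Arunachalam and de Wolf~\cite{AW} proved that quantum examples improve the sample complexity of PAC learning by at most a constant factor.

\paragraph{Distribution-free testing.}
The testing counterpart of PAC learning is the distribution-free model of Goldreich, Goldwasser, and Ron~\cite{GGR}.
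Here the unknown distribution $\cD$ both generates the examples and defines the distance between functions.
Any property can be tested with $O(N/\eps)$ classical examples.

The quantum version of this model was initiated by Belovs~\cite{Bel}.
He gave a junta tester that uses $O(k/\eps)$ classical samples and quantum membership queries, a bound matched classically up to logarithmic factors by Bshouty~\cite{Bsh}.
To justify the use of classical samples, he proved that $2^{\Omega(k)}$ quantum examples are needed if there are no queries.
Together with~\cite{AW}, this suggests that quantum examples lose their power once the distribution is adversarial.

\paragraph{Results.}
We show that, for general properties, the opposite is true, and we find the exact limit of the advantage.
Call a property \emph{easily testable} if, for every $\eps>0$, it has a distribution-free $\eps$-tester that makes no queries and uses a number of quantum examples depending only on $\eps$.

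\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(a)] For every function $s(N)=o(N/\log N)$, there is an easily testable property whose distribution-free $1/3$-testing requires at least $s(N)$ classical examples for all large $N$.
\item[(b)] Every easily testable property has, for each fixed $\eps>0$, a distribution-free $\eps$-tester that uses $o(N/\log N)$ classical examples.
\end{enumerate}
\end{thm}

In contrast, under any \emph{known} distribution, $T$ quantum examples can be replaced by $O(T^2\sqrt N)$ classical ones (Proposition~\ref{prp:known}).
So the largest quantum advantage grows when the distribution is unknown.
The two halves of Theorem~\ref{thm:main} follow from the next two statements.

\begin{thm}\label{thm:separation}
For $\sqrt N\le K\le N/2$, there is a property $\cP_K$ that has a distribution-free $\eps$-tester using $O(\eps^{-8}\log(2/\eps))$ quantum examples for every $\eps\ge2\sqrt{K/N}$, but whose distribution-free $1/3$-testing requires $\Omega(K/\log N)$ classical examples.
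\end{thm}

\begin{thm}\label{thm:simulation}
Fix $\gamma>0$.
If a property has a distribution-free $\delta$-tester using $T$ quantum examples, then for every $\eps\ge1800\delta$ it has a distribution-free $\eps$-tester that uses
\[
O\Bigl(\frac{\delta N}{\eps^2\log N}+T^2N^{1/2+\gamma}\Bigr)
\]
classical examples.  The hidden constant depends only on $\gamma$.
\end{thm}

These theorems also match for testers with $\mathrm{poly}(1/\eps)$ quantum examples.
For fixed $\eps$, the classical complexity is then always $N^{1-\Omega(1)}$ (take $\delta$ to be a small negative power of $N$).
It can be $\Omega(N^{1-c})$ for any fixed $c>0$ (take $K=N^{1-c/2}$, and use the $O(N/\eps)$ tester for $\eps<2N^{-c/4}$).

The tester in Theorem~\ref{thm:separation} exploits the one feature of a quantum example that the adversary cannot change: its amplitudes are non-negative.
The same idea gives exponential advantage for familiar properties such as periodicity and function isomorphism (Corollary~\ref{cor:natural}).
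The simulation in Theorem~\ref{thm:simulation} exploits the fact that the quantum tester must work for every distribution.
We never reconstruct $\cD$.  Instead, we run the tester on a distorted distribution whose amplitudes have unbiased estimators.

Finally, we show that the choice of classical samples in~\cite{Bel} is not without loss of generality, even in the presence of quantum queries.

\begin{thm}\label{thm:lines}
Let $n$ be even, $q=2^{n/2}$, and identify $\bool^n$ with the plane $\mathbb F_q^2$.
Let $\cL$ consist of the functions that have at most $q/2$ ones on every line.
Then $\cL$ has a distribution-free $\eps$-tester using $O(1/\eps)$ quantum examples and $\mathrm{poly}(1/\eps)$ quantum membership queries.
For $\eps=1/3$, a tester with classical samples and quantum membership queries needs $\Omega(N^{1/8})$ of them in total.
With a quantum sampler with garbage in place of classical samples, it needs $\Omega(N^{1/16})$.
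\end{thm}

Nothing like this can happen under a known distribution, where one query prepares an example.

\paragraph{Related Results.}
As far as we know, earlier exponential advantages of quantum examples in testing properties of functions all concern a fixed distribution; see~\cite{AS,CNS}, and~\cite{Naik} for recent work on that model.
The largest of them, constant versus roughly $\sqrt N$, is exemplified by Forrelation~\cite{AA}.
Jeronimo \emph{et al.}~\cite{JMSW} showed that coherent samples do not allow efficient estimation of the size of a sparse support.

Several of our ingredients are known.
Inner products of states with non-negative amplitudes were used to compare distributions by Aharonov and Ta-Shma~\cite{AT}, and to detect intersections in~\cite{CNS}.
The overlap with the uniform superposition is used for counting in~\cite{AKKT}.
Our use of the quantum OR lemma follows the uniform-distribution isomorphism tester of Harrow, Lin, and Montanaro~\cite{HLM}.
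The classical lower bound is the moment-matching argument for support size~\cite{VV,WY}, which was brought to distribution-free testing by Blais, Ferreira Pinto, and Harms~\cite{BFH}.
Saving a logarithmic factor with polynomial estimators also comes from that area~\cite{WY}.
Estimating an acceptance probability from a random sample of the input goes back to~\cite{AA,BGGS}, and a quantum Radon transform appears in~\cite{MLZ}.

\section{Preliminaries}\label{sec:prelim}

Let $X=\bool^n$, and let $Z=X\times\bool$ be the set of labelled points.
For $f\colon X\to\bool$, we write $\Gamma_f=\{(x,f(x)) : x\in X\}$ and $|f|=|f^{-1}(1)|$.
A \emph{property} $\cP$ is a non-empty set of such functions for each $n$, and
\[
\dist_\cD(f,\cP)=\min_{g\in\cP}\Pr_{x\sim\cD}[f(x)\ne g(x)].
\]
Let $0<\eps\le1$.
A \emph{distribution-free $\eps$-tester} has to work for every $\cD$.
It accepts with probability at least $2/3$ if $f\in\cP$, and rejects with probability at least $2/3$ if $f$ is \emph{$\eps$-far}, that is, $\dist_\cD(f,\cP)\ge\eps$.
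Testers make no queries, except where stated.

A \emph{classical example} is a pair $(x,f(x))$ with $x\sim\cD$.
A \emph{quantum example} is a copy of
\[
\psi=\psi_{f,\cD}=\sum_{x\in X}\sqrt{\cD_x}\,\ket x\ket{f(x)}.
\]
We put $\psi_1=\sum_{x:f(x)=1}\sqrt{\cD_x}\ket x$.
The uniform superposition over a set $S$ is $u_S$, and $u=u_X$.
A \emph{quantum membership query} is the map $\ket x\ket b\mapsto\ket x\ket{b\oplus f(x)}$.
A \emph{sampler with garbage}, as in the last section of~\cite{Bel}, is a unitary that maps $\ket0$ to $\sum_x\sqrt{\cD_x}\ket x\ket{\chi_x}$ for arbitrary unknown unit vectors $\chi_x$.  Its inverse is also available.

The \emph{trivial tester} takes $O(N/\eps)$ classical examples and accepts if some member of $\cP$ agrees with all of them.
It is correct by the union bound over at most $2^N$ functions.

A \emph{batch of size $m$} consists of $\Poi(m)$ classical examples.
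The numbers of occurrences of the points $z\in Z$ in a batch are independent Poisson variables.
The mean is $m\cD_x$ for $z=(x,f(x))$, and $0$ outside $\Gamma_f$.

We need two known results.

\begin{lem}[Quantum OR lemma, {\cite[Corollary 11]{HLM}}]\label{lem:or}
For projectors $\Lambda_1,\dots,\Lambda_r$, there is a test on one copy of a state $\rho$ with the following guarantees.
If $\tr\Lambda_i\rho\ge1/2$ for some $i$, it accepts with probability at least $1/28$.
If $\tr\Lambda_i\rho\le\kappa$ for all $i$, it accepts with probability at most $4r\kappa$.
\end{lem}

\begin{lem}[Expanders, see~\cite{HLW}]\label{lem:expander}
For every finite set $V$ and $0<\lambda<1$, there is a multiset $\Sigma$ of $(2/\lambda)^{O(1)}$ permutations of $V$ such that the operator $(W\alpha)(v)=\bE_{\sigma\in\Sigma}\,\alpha(\sigma(v))$ on $\mathbb R^V$ satisfies $\|W-u_Vu_V^{\top}\|\le\lambda$.
\end{lem}

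To get this form, take a power of a constant-degree expander on $V$, and write its adjacency matrix as a sum of permutation matrices.

\section{The Algorithm}\label{sec:algorithm}

In this section we define $\cP_K$ and construct its quantum tester.
We start with a subroutine that handles properties defined by forbidden pairs.

A \emph{conflict graph} is a simple graph $G$ on the vertex set $Z$.  Its adjacency matrix is $A_G$.
A function $f$ \emph{obeys} $G$ if $\Gamma_f$ is an independent set.
We call $G$ \emph{repairable} if, for every $f$, each independent subset of $\Gamma_f$ is contained in $\Gamma_g$ for some $g$ that obeys $G$.
For a family $\cG$ of conflict graphs, $\cP(\cG)$ is the set of functions that obey at least one of them.

\begin{lem}\label{lem:conflict}
Let $G$ be repairable.
Then $\ip{\psi,A_G\psi}\ge2\dist_\cD(f,\cP(\{G\}))$.
If $f$ obeys $G$, then $\ip{\psi,A_G\psi}=0$.
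\end{lem}

\begin{proof}
We have $\ip{\psi,A_G\psi}=2\sum\sqrt{\cD_x\cD_y}$, where the sum is over the edges $\{(x,f(x)),(y,f(y))\}$ inside $\Gamma_f$.
The sum is empty if $f$ obeys $G$.
In general, delete from $\Gamma_f$ a lighter endpoint of each such edge.
The deleted weight is at most $\sum\min(\cD_x,\cD_y)\le\frac12\ip{\psi,A_G\psi}$.
The rest is independent, so it extends to a function that obeys $G$.
\end{proof}

\begin{prp}\label{prp:conflict}
Let $\cG$ be a family of repairable graphs of maximum degree at most $\Delta$.
There is a distribution-free $\eps$-tester $\mathrm{ConflictTest}(\cG,\eps)$ for $\cP(\cG)$ that errs with probability at most $1/10$ and uses $O(\Delta^2\log(2|\cG|)/\eps^2)$ quantum examples.
\end{prp}

\begin{proof}
Consider measuring the observable $A_G$ on each of $t$ examples, and let $\Lambda_G$ be the projector onto the event that the average outcome is less than $\eps$.
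The outcomes are independent and lie in $[-\Delta,\Delta]$.
Choose $t$ so that $\kappa=\exp(-t\eps^2/(2\Delta^2))\le1/(400|\cG|)$.
By Lemma~\ref{lem:conflict} and Hoeffding's inequality, the event has probability at least $1-\kappa$ if $f$ obeys $G$.
If $f$ is $\eps$-far from $\cP(\cG)$, it has probability at most $\kappa$ for every $G\in\cG$.
So the test of Lemma~\ref{lem:or} accepts with probability at least $1/28$ in the first case and at most $1/100$ in the second.
A constant number of repetitions separates the two.
\end{proof}

\begin{cor}\label{cor:natural}
The following numbers of quantum examples suffice for distribution-free $\eps$-testing.
\begin{enumerate}
\item[(a)] $O(n/\eps^2)$ for periodicity: there is $s\ne0$ such that $f(x)=f(x\oplus s)$ for all $x$.
\item[(b)] $O(n\log n/\eps^2)$ for isomorphism: $f(0,\cdot)$ and $f(1,\cdot)$ coincide up to a permutation of variables.
\item[(c)] $O\bigl(4^{n-k}\log\binom nk/\eps^2\bigr)$ for being a $k$-junta, where $1\le k<n$.
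\end{enumerate}
\end{cor}

\begin{proof}
Given a partition of $X$, join $(x,0)$ to $(y,1)$ whenever $x\ne y$ lie in the same block.
A function obeys this graph iff it is constant on the blocks, and the graph is repairable.
Use the partitions into pairs $\{x,x\oplus s\}$ for (a), into pairs $\{(0,y),(1,\pi y)\}$ for (b), and into subcubes with $k$ given variables fixed for (c).
\end{proof}

Even under the uniform distribution, (a) and (b) require $\widetilde\Omega(2^{n/2})$ classical \emph{membership queries}~\cite{BFNR,ABCGM}.
Part (c) shows that the $2^{\Omega(k)}$ lower bound of~\cite{Bel} depends on having many irrelevant variables.
For $k=n-1$, it gives $O(\log n/\eps^2)$ quantum examples, against $\Omega(2^{n/2})$ classical ones~\cite[Section 4]{Bel}.

\medskip
We now turn to $\cP_K$.
Classical examples are bad at telling whether $|f|$ is small.
A quantum tester can estimate
\begin{equation}\label{eqn:omega}
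\omega=\ip{u,\psi_1}^2\le|f|/N,
\end{equation}
where the inequality is Cauchy--Schwarz.
This alone does not test whether $|f|\le K$, since $\omega$ can be tiny for inputs that are far from this property.
We enlarge the property so that \emph{every} input with small $\omega$ is close to it, while keeping the added functions recognisable.

Let $2\le L\le N$ be a power of two, and identify $X$ with $[L]\times V$, where $|V|=N/L$.
Take $\Sigma$ from Lemma~\ref{lem:expander} with parameter $\lambda$.
A tuple $\sigma=(\sigma_1,\dots,\sigma_L)\in\Sigma^L$ partitions $X$ into the blocks $\{(i,\sigma_i(v)) : i\in[L]\}$, one for each $v\in V$.
Let $G_\sigma$ join $(x,1)$ to $(y,1)$ whenever $x\ne y$ lie in the same block, and let $\cG_{L,\lambda}=\{G_\sigma:\sigma\in\Sigma^L\}$.

These graphs have degree less than $L$, and they are repairable, since missing labels can be set to $0$.
We have $\log|\cG_{L,\lambda}|=O(L\log(2/\lambda))$.
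Every $f\in\cP(\cG_{L,\lambda})$ has at most one $1$ in each block of some partition, so $|f|\le N/L$.

\begin{lem}\label{lem:absorb}
For all $f$ and $\cD$, we have $2\dist_\cD(f,\cP(\cG_{L,\lambda}))\le L(\omega+\lambda^2)$.
\end{lem}

\begin{proof}
Write $\psi_1=\sum_{i\in[L]}\ket i\otimes\alpha_i$, and let $\alpha=\sum_i\alpha_i\in\mathbb R^V$.
Then $\|\alpha\|^2\le L$ and $\ip{u_V,\alpha}^2=L\omega$.
For uniformly random $\sigma$, the permutations $\sigma_i$ are independent, hence
\[
\bE_\sigma\ip{\psi,A_{G_\sigma}\psi}
=\sum_{i\ne j}\sum_{v\in V}\bE\bigl[\alpha_i(\sigma_i(v))\,\alpha_j(\sigma_j(v))\bigr]
=\sum_{i\ne j}\ip{W\alpha_i,W\alpha_j}
\le\|W\alpha\|^2 .
\]
Since $W$ is doubly stochastic, $\|W\alpha\|^2\le\ip{u_V,\alpha}^2+\lambda^2\|\alpha\|^2\le L(\omega+\lambda^2)$.
Apply Lemma~\ref{lem:conflict} to the best $\sigma$.
\end{proof}

Write $\cG_L=\cG_{L,1/L}$, and define
\[
\cP_K=\{f : |f|\le K\}\;\cup\bigcup_{L=2,4,8,\dots,N}\cP(\cG_L).
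\]
The property does not depend on $\eps$.
The tester, Algorithm~\ref{alg:main}, examines only the small values of $L$.
All the large values are covered by one estimate of $\omega$.

\begin{algorithm}[ht]
\caption{Quantum tester for $\cP_K$, for $\eps\ge2\sqrt{K/N}$}\label{alg:main}
\begin{enumerate}
\item Measure the projector onto $u\otimes\ket1$ on each of $O(1/\eps^2)$ examples.  If the fraction of positive outcomes is below $3\eps^2/8$, accept.
\item Otherwise, let $\cG$ be the union of $\cG_L$ over $L<4/\eps^2$, and answer as $\mathrm{ConflictTest}(\cG,\eps)$ does.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:separation}]
By the Chernoff bound, with error probability at most $1/10$, Step 1 accepts if $\omega\le\eps^2/4$ and does not accept if $\omega\ge\eps^2/2$.

Let $f\in\cP_K$.
If $|f|\le K$, or if $f\in\cP(\cG_L)$ with $L\ge4/\eps^2$, then $\omega\le\eps^2/4$ by~\eqref{eqn:omega}.
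Otherwise, $f\in\cP(\cG)$.
In either case the algorithm accepts with probability at least $9/10$.

Let $f$ be $\eps$-far from $\cP_K$.
Take the power of two $L$ with $1/\eps<L\le2/\eps$, and note that $2\le L\le N$.
Lemma~\ref{lem:absorb} gives $2\eps\le L\omega+1/L$, so $\omega\ge\eps/L\ge\eps^2/2$.
Also, $f$ is $\eps$-far from $\cP(\cG)\subseteq\cP_K$.
Thus the algorithm accepts with probability at most $2/10$.

The complexity follows from Proposition~\ref{prp:conflict} with $\Delta\le4/\eps^2$ and $\log|\cG|=O(\eps^{-2}\log(2/\eps))$.
\end{proof}

\section{Uselessness of Classical Examples}\label{sec:lower}

Every $f\in\cP_K$ has $|f|\le N/2$.
Hence the next lemma completes the proof of Theorem~\ref{thm:separation}.
The argument follows~\cite{WY}, and we give it in full because we need a gap between $K$ and $N$ of arbitrary size.

\begin{lem}\label{lem:lower}
Let $\sqrt N\le K\le N/2$.
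Suppose $\cP$ contains every $f$ with $|f|\le K$ and no $f$ with $|f|>N/2$.
Then distribution-free $1/3$-testing of $\cP$ requires $\Omega(K/\log N)$ classical examples.
\end{lem}

\begin{proof}
Put $d=2n$, $b=d/12$, $a=b/(6d^2)$, and $t_0=aK/(2N)$.

\emph{Matching moments.}
Let $p$ be a polynomial of degree at most $d$, and $M=\max_{[0,b]}|p|$.
By Markov's inequality for polynomials, $|p'|\le2d^2M/b$ on $[0,b]$.
Hence $M\le\max_{[a,b]}|p|+M/3$, and so $|p(t_0)|\le\frac32\max_{[a,b]}|p|$.
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[a,b]$ with $\|\nu^+\|+\|\nu^-\|\le3/2$ and $\int t^j\,d\nu=t_0^j$ for $0\le j\le d$.
The case $j=0$ gives $1\le\|\nu^+\|\le5/4$ and $\|\nu^-\|\le1/4$.

Let $d\tau^\pm=(t_0/t)\,d\nu^\pm$, so that $\|\tau^\pm\|\le5K/(8N)$.
With $\theta=1/(1+\|\tau^-\|)\in[1/2,1]$, define two probability measures on $[0,b]$:
\[
\mu_{\rm yes}=\theta\tau^++(1-\theta\|\tau^+\|)\,\delta_0,
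\qquad
\mu_{\rm no}=\theta(\tau^-+\delta_{t_0}),
\]
where $\delta_t$ is the point mass at $t$.
Their moments of orders $0,\dots,d+1$ coincide.
Their common mean $\theta t_0\|\nu^+\|$ lies in $[t_0/2,5t_0/4]$.

\emph{The inputs.}
Draw $t_x$ independently for $x\in X$, all from $\mu_{\rm yes}$ or all from $\mu_{\rm no}$.
Let $S=\sum_xt_x$ and $\cD_x=t_x/S$, and let $f(x)=1$ iff $t_x>0$.
We have $\Var S/(\bE S)^2\le b/\bE S\le24d^2/K=o(1)$.
So, with probability $1-o(1)$,
\[
Nt_0/3\le S\le3Nt_0/2.
\]
In the first case, $|f|$ is binomial with mean at most $5K/8$, so $f\in\cP$ with probability $1-o(1)$.
In the second case, $f\equiv1$, and the bound on $S$ gives $\cD_x\ge2/(3N)$ for all $x$.
Each member of $\cP$ has at least $N/2$ zeroes, so $f$ is $1/3$-far.

\emph{Indistinguishability.}
Let $c_x\sim\Poi(t_x)$ independently.
Listing $c_x$ copies of each $(x,1)$ in random order gives a batch of size $S$.
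It contains at least $Nt_0/4$ examples with probability $1-o(1)$.
So a tester with at most $Nt_0/4$ examples would distinguish the two laws of $(c_x)_{x\in X}$ with advantage $1/3-o(1)$.

Both laws are product distributions.
Expand $e^{-t}t^j/j!$ in powers of $t$, and recall that the first $d+1$ moments cancel.
The $\ell_1$-distance between the two laws of a single $c_x$ is then at most
\[
\sum_{i+j>d+1}\frac{b^{i+j}}{i!\,j!}=\sum_{r>d+1}\frac{(2b)^r}{r!}\le\sum_{r>d+1}\Bigl(\frac{2eb}{r}\Bigr)^r\le2^{-d}=N^{-2}.
\]
The advantage is therefore at most $1/N$.
Hence the tester needs more than $Nt_0/4=K/(576d)$ examples.
\end{proof}

\section{Classical Simulation}\label{sec:simulation}

In this section we prove Theorems~\ref{thm:simulation} and~\ref{thm:main}.
A tester with $T$ quantum examples accepts with probability $\ip{\psi^{\otimes T},M\psi^{\otimes T}}$ for some operator $0\preceq M\preceq I$.
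Since $\psi$ is real, we can take $M$ real.
Let $B=2M-I$.
Then $\|B\|\le1$, and $\ip{\psi^{\otimes T},B\psi^{\otimes T}}$ is at least $1/3$ on positive inputs and at most $-1/3$ on far inputs.

The sign of this quantity can be found from two very noisy estimates of $\psi$.
What matters is the $\ell_2$-norm of the vector of variances, which can be much smaller than their sum.
We fix $\eta=10^{-3}$.

\begin{lem}\label{lem:sign}
Let $\xi,\xi'$ be independent copies of a random vector in $\mathbb R^Z$ with independent coordinates, mean $\phi\ne0$, and variances $v=(v_z)_{z\in Z}$.
Let $H\subseteq Z$ be such that $v_z=0$ on $H$, and suppose
\begin{equation}\label{eqn:conditions}
\|v\|_2\le\eta\|\phi\|^2/T^2
\qquad\text{and}\qquad
\phi_z^2\le\eta\|\phi\|^2/T^2\quad\text{for all $z\notin H$}.
\end{equation}
Let $\Pi_H$ project onto the span of the tuples in $Z^T$ in which no element of $Z\setminus H$ occurs twice.
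If $|\ip{\phi^{\otimes T},B\phi^{\otimes T}}|\ge\|\phi\|^{2T}/3$, then, with probability at least $0.95$,
\begin{equation}\label{eqn:Y}
Y=\ip{\Pi_H\xi^{\otimes T},\,B\,\Pi_H\xi'^{\otimes T}}
\end{equation}
has the same sign as $\ip{\phi^{\otimes T},B\phi^{\otimes T}}$.
\end{lem}

\begin{proof}
By scaling, assume $\|\phi\|=1$.
Let $w=\Pi_H\xi^{\otimes T}$.
In a tuple kept by $\Pi_H$, only deterministic coordinates can repeat.
Hence $\bar w=\bE w=\Pi_H\phi^{\otimes T}$, and
\[
\|\phi^{\otimes T}-\bar w\|^2\le\binom T2\sum_{z\notin H}\phi_z^4\le\eta.
\]
So $\bE Y=\ip{\bar w,B\bar w}$ is within $2\sqrt\eta$ of $\ip{\phi^{\otimes T},B\phi^{\otimes T}}$.
In particular, it has the correct sign and $|\bE Y|\ge1/4$.

For a partial matching $\pi$ between two copies of $[T]$, define a matrix indexed by $y,z\in Z^T$:
\[
E_\pi[y,z]=\prod_{(i,j)\in\pi}v_{y_i}\mathbf 1[y_i=z_j]\prod_{i\text{ unmatched}}\phi_{y_i}\prod_{j\text{ unmatched}}\phi_{z_j}.
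\]
Its Frobenius norm is $\|v\|_2^{|\pi|}$.
Suppose $y$ and $z$ are kept by $\Pi_H$.
Each element $a\notin H$ that occurs in both tuples contributes the factor $\phi_a^2+v_a$ to $\bE[w_yw_z]$, and every other occurrence of an element $a$ contributes $\phi_a$.
Expanding the product gives $\bE[ww^\top]=\sum_\pi\Pi_HE_\pi\Pi_H$.

The empty matching contributes $\bar w\bar w^\top$, and there are at most $T^{2r}/r!$ matchings of size $r$.
Thus the covariance matrix $C$ of $w$ satisfies $\|C\|_F\le e^\eta-1$.
By the independence of $\xi$ and $\xi'$,
\[
\Var Y=2\ip{B\bar w,CB\bar w}+\tr(BCBC)\le2\|C\|_F+\|C\|_F^2\le e^{2\eta}-1.
\]
By Chebyshev's inequality, the sign is wrong with probability at most $16(e^{2\eta}-1)<0.05$.
\end{proof}

This already settles the case of a known distribution.

\begin{prp}\label{prp:known}
Let $\cD$ be fixed and known.
A property that is $\eps$-testable under $\cD$ with $T$ quantum examples is $\eps$-testable under $\cD$ with $O(T^2\sqrt N)$ classical examples.
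\end{prp}

\begin{proof}
Take three batches of size $m=10T^2\sqrt N/\eta$, and let $H=\{(x,b):\cD_x>\eta/T^2\}$.
Except with probability $Ne^{-10\sqrt N}$, the first batch reveals $f(x)$ whenever $\cD_x>\eta/T^2$, so we can set $\xi_z=\xi'_z=\psi_z$ on $H$.
For $z=(x,b)\notin H$, let $\xi_z$ and $\xi'_z$ be the counts of $z$ in the other two batches divided by $m\sqrt{\cD_x}$, or $0$ if $\cD_x=0$.
Then $\phi=\psi$ and $\|v\|_2\le\sqrt N/m$, so Lemma~\ref{lem:sign} applies.
Stopping after $30m$ examples adds at most $1/10$ to the error.
\end{proof}

The bound is tight for constant $T$.
Testing whether $f$ depends on $x_n$ takes $O(1/\eps^2)$ quantum examples by Proposition~\ref{prp:conflict}, and $\Omega(\sqrt N)$ uniform classical examples by the birthday bound.

If $\cD$ is unknown, we cannot divide by $\sqrt{\cD_x}$.
We need to estimate $\sqrt t$ from a $\Poi(t)$ variable, even when $t$ is well below $1$.
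It suffices for the mean to be correct up to a constant factor, provided it is never negative.

\begin{lem}\label{lem:root}
For a power of two $d\ge1$ and an integer $c\ge0$, let
\[
h_d(c)=\sqrt c+\sum_{r=1,2,4,\dots,d}\frac1{\sqrt r}\Bigl(1-(-1)^c\binom rc\Bigr).
\]
If $c\sim\Poi(t)$ with $t\ge0$, then
\[
\tfrac12\min\bigl(\sqrt t,\;t\sqrt d\bigr)\le\bE h_d(c)\le15\sqrt t
\qquad\text{and}\qquad
\Var h_d(c)\le4^{d+2}\min(1,t).
\]
\end{lem}

\begin{proof}
As $h_d(0)=0$, we can assume $t>0$.
H\"older's inequality gives $\bE c\le(\bE\sqrt c)^{2/3}(\bE c^2)^{1/3}$.
Together with Jensen's inequality, this yields $t/\sqrt{1+t}\le\bE\sqrt c\le\sqrt t$.
Consequently, $\Var\sqrt c\le t/(1+t)\le\min(1,t)$.

The expectation of $1-(-1)^c\binom rc$ is $R_r(t)=1-e^{-t}L_r(t)$, where $L_r(t)=\sum_j\binom rj(-t)^j/j!$ is the Laguerre polynomial.
The classical bound $|L_r(t)|\le e^{t/2}$ for $t\ge0$~\cite[(7.21.3)]{Sze} gives $0\le R_r(t)\le2$.
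If $rt\le1$, the terms of $L_r(t)$ alternate in sign and do not increase in absolute value.
Then $1-rt\le L_r(t)\le1-\frac34rt$, and hence $\frac34rt\le R_r(t)\le2rt$.

Thus $R_r(t)\le2\min(1,rt)$ for all $t$.
Summing two geometric series, we get
\[
\bE h_d(c)\le\sqrt t+2\sqrt t\sum_r\min\bigl(\sqrt{rt},1/\sqrt{rt}\bigr)\le\sqrt t+\frac{4\sqrt t}{1-2^{-1/2}}\le15\sqrt t.
\]
For the lower bound, note that all terms of $h_d(c)$ have non-negative expectation.
If $t\ge1$, the term $\sqrt c$ contributes at least $\sqrt{t/2}$.
If $t<1$, take the largest power of two $r\le\min(d,1/t)$.
Its term contributes at least $\frac34t\sqrt r\ge\frac12\min(t\sqrt d,\sqrt t)$.

Finally, the sum over $r$ in $h_d(c)$ vanishes at $c=0$ and is at most $2^{d+1}$ in absolute value.
Its variance is thus at most $4^{d+1}\Pr[c\ge1]\le4^{d+1}\min(1,t)$.
Adding the two standard deviations gives the last claim.
\end{proof}

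The classical tester is Algorithm~\ref{alg:simulation}.

\begin{algorithm}[ht]
\caption{Classical simulation with parameters $m$ and $d$}\label{alg:simulation}
\begin{enumerate}
\item Take three batches of size $m$, rejecting if this needs more than $30m$ examples.  Let $a_z$, $c_z$, $c'_z$ be the counts of $z\in Z$ in them.
\item Let $H=\{z:a_z\ge100n\}$.  For $z\in H$, let $\xi_z=\xi'_z=\sqrt{a_z}$.
\item For $z\notin H$, let $\xi_z=h_d(c_z)$ and $\xi'_z=h_d(c'_z)$.
\item Accept iff the number $Y$ in~\eqref{eqn:Y} is positive.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Let $d$ be the largest power of two not exceeding $\max(1,\gamma n/2)$, and let
\[
m=\frac{3600\,\delta N}{d\eps^2}+C_0T^2(4^d+n)\sqrt N
\]
for a large absolute constant $C_0$.
Since $d\ge\gamma n/4$ and $4^d\le4N^\gamma$, this is within the claimed bound.
The cut-off in Step 1 occurs with probability at most $1/10$, and we analyse the algorithm without it.

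Let $t_z=m\cD_x$ for $z=(x,f(x))$, and $t_z=0$ outside $\Gamma_f$.
We use the Chernoff bounds for Poisson variables.
If $t_z\ge50n$, then $t_z/2\le a_z\le2t_z$ except with probability $2e^{-6n}$.
If $t_z<50n$, then $a_z<100n$ except with probability $e^{-6n}$.
So, with probability at least $0.99$, every $z\in H$ has $t_z/2\le a_z\le2t_z$, and every $z\notin H$ has $t_z\le200n$.

Fix such a first batch, and let $\phi$ and $v$ be the mean and the variances of $\xi$.
By Lemma~\ref{lem:root}, for all $z\in Z$,
\begin{equation}\label{eqn:phi}
\tfrac12\min\bigl(\sqrt{t_z},\;t_z\sqrt d\bigr)\le\phi_z\le15\sqrt{t_z}.
\end{equation}
Thus $\phi$ is non-negative and supported on $\Gamma_f$.
In other words, $\phi/\|\phi\|=\psi_{f,\cD'}$ is a quantum example for the \emph{same} function $f$ and some other distribution $\cD'$.

\emph{Far inputs stay far.}
Let $F\subseteq X$ and $\cD(F)\ge\beta$.
The points with $\cD_x<\beta/(2N)$ have total weight at most $\beta/2$.
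Applying~\eqref{eqn:phi} to the other points of $F$, we get
\begin{equation}\label{eqn:mass}
\sum_{x\in F}\phi_{(x,f(x))}^2\ge\frac{m\beta}{8}\min\Bigl(1,\frac{dm\beta}{2N}\Bigr).
\end{equation}
Also, $\|\phi\|^2\le225m$.
So $\cD(F)\ge\eps$ implies $\cD'(F)\ge\frac{\eps}{1800}\min\bigl(1,\frac{dm\eps}{2N}\bigr)\ge\delta$.
Take $F=\{x:f(x)\ne g(x)\}$ for each $g$ in the property.
It follows that if $f$ is $\eps$-far under $\cD$, then it is $\delta$-far under $\cD'$.
Hence $\ip{\phi^{\otimes T},B\phi^{\otimes T}}/\|\phi\|^{2T}$ is at most $-1/3$ in this case, and it is at least $1/3$ if $f$ has the property.

\emph{The noise is small.}
It remains to check~\eqref{eqn:conditions}.
Taking $F=X$ and $\beta=1$ in~\eqref{eqn:mass} gives $\|\phi\|^2\ge\min\bigl(m/8,\;m^2/(16N)\bigr)$.
We have $v_z\le4^{d+2}\min(1,t_z)$, and $\min(1,t_z)\le2\phi_z$ by~\eqref{eqn:phi}.
Therefore $\|v\|_2\le4^{d+2}\min(2\|\phi\|,\sqrt N)$.
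Using the first term of this minimum if $m\le2N$, and the second one otherwise, we get
\[
\frac{\|v\|_2}{\|\phi\|^2}\le\frac{8\cdot4^{d+2}\sqrt N}{m}.
\]
Since $m\ge2\sqrt N$, we also have $\|\phi\|^2\ge m/(8\sqrt N)$.
For $z\notin H$, we have $\phi_z^2\le225\cdot200n$, so $\phi_z^2/\|\phi\|^2=O(n\sqrt N/m)$.
Both ratios are at most $\eta/T^2$ if $C_0$ is large enough.

By Lemma~\ref{lem:sign}, the total error is at most $0.1+0.01+0.05<1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $\cP_K$ with $K=\min\{N/2,\;\max(\sqrt N,\,C_1s(N)\log N)\}$ for a large constant $C_1$.
Theorem~\ref{thm:separation} gives the classical lower bound.
Since $K=o(N)$, for each $\eps$ there are only finitely many $N$ with $\eps<2\sqrt{K/N}$.
For these $N$, measure the examples and run the trivial tester.
For all other $N$, run Algorithm~\ref{alg:main}.
The number of examples is bounded by a function of $\eps$.

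(b) Let $T(\delta)$ be the number of quantum examples used by the $\delta$-tester, and let $m(N)$ be the classical complexity of $\eps$-testing.
Apply Theorem~\ref{thm:simulation} with $\gamma=1/4$ and a fixed $\delta\le\eps/1800$.
As $T(\delta)$ does not depend on $N$, we get $\limsup_{N\to\infty}m(N)\log N/N=O(\delta/\eps^2)$.
Now let $\delta\to0$.
\end{proof}

\section{Quantum Examples in the Presence of Queries}\label{sec:lines}

In this section we prove Theorem~\ref{thm:lines}.
The idea is that a classical sample from a line does not tell which line it came from, while a superposition over the line does.

For a line $\ell$, let $w_\ell=u_\ell-q^{-1/2}u$ be the component of $u_\ell$ orthogonal to $u$.
Each point lies on $q+1$ lines and two points lie on exactly one, so $\sum_\ell u_\ell u_\ell^\top=I+q\,uu^\top$.
Hence $\sum_\ell w_\ell w_\ell^\top=I-uu^\top$, and the operators $w_\ell w_\ell^\top$ together with $uu^\top$ form a measurement.
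\emph{Radon sampling} measures the label of an example and, if it is $1$, performs this measurement.
It returns the line $\ell$ with probability $\ip{w_\ell,\psi_1}^2$.

The \emph{density} of a set is the fraction of its points on which $f=1$.
Put $\alpha=\eps/16$, and call a line \emph{heavy} if its density exceeds $1/2+\alpha$.
We can assume $q\ge C_2/\eps^3$ for a large constant $C_2$, since otherwise the tester can query all of $f$.

\begin{algorithm}[ht]
\caption{Quantum tester for $\cL$}\label{alg:lines}
\begin{enumerate}
\item Apply Radon sampling to $O(1/\eps)$ quantum examples from $\cD$.
\item Prepare $O(1/\eps^3)$ uniform quantum examples, using one query for each, and apply Radon sampling to them.
\item Using queries to random points, estimate the density of $X$ and of each line found, so that with probability at least $9/10$ all estimates are accurate to within $\alpha/4$.
\item Reject iff some estimate exceeds $1/2+\alpha/4$.
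\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:radon}
Suppose $f$ is $\eps$-far from $\cL$ under $\cD$, and $X$ has density at most $1/2+\alpha/2$.
Then Radon sampling returns a heavy line either with probability at least $\alpha^3/4$ on a uniform example, or with probability at least $\alpha$ on an example from $\cD$.
\end{lem}

\begin{proof}
Let $\cH$ be the set of heavy lines.
For a uniform example, $\ip{w_\ell,\psi_1}=(\rho_\ell-\rho)/\sqrt q$, where $\rho_\ell$ and $\rho$ are the densities of $\ell$ and $X$.
This gives the first alternative if $|\cH|\ge\alpha q$.
So assume $|\cH|<\alpha q$, and let $\psi_1$ now refer to $\cD$.

On each heavy line $\ell$, select the $q/2$ ones of largest weight.
Let $\theta_\ell$ be the smallest selected weight, and let $R_\ell$ be the set of the remaining ones on $\ell$.
Then $\cD(R_\ell)\le q\theta_\ell/2$, and
\begin{equation}\label{eqn:line}
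\ip{u_\ell,\psi_1}^2\ge q\theta_\ell/4\ge\cD(R_\ell)/2.
\end{equation}

Change $f$ to $0$ on all the sets $R_\ell$.  This leaves at most $q/2$ ones on each heavy line.
Then change each remaining one to $0$ independently with probability $4\alpha$.
On a line that is not heavy, the expected number of surviving ones is at most $(1/2-\alpha)q$.
By Hoeffding's inequality, the result is outside $\cL$ with probability at most $(q^2+q)e^{-2\alpha^2q}<1/2$.
By Markov's inequality, the random step changes weight at most $8\alpha=\eps/2$ with probability at least $1/2$.
Some outcome satisfies both conditions, and since $f$ is $\eps$-far, $\sum_{\ell\in\cH}\cD(R_\ell)\ge\eps/2$.
By~\eqref{eqn:line} and the triangle inequality,
\[
\Bigl(\sum_{\ell\in\cH}\ip{w_\ell,\psi_1}^2\Bigr)^{1/2}\ge\Bigl(\sum_{\ell\in\cH}\ip{u_\ell,\psi_1}^2\Bigr)^{1/2}-\sqrt{|\cH|/q}\ge\frac{\sqrt\eps}2-\frac{\sqrt\eps}4=\sqrt\alpha.\qedhere
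\]
\end{proof}

\begin{lem}\label{lem:linesLower}
Suppose an algorithm with $m\ge1$ classical samples and $Q$ quantum membership queries distinguishes members of $\cL$ from $1/2$-far inputs, under every distribution, with success probability at least $0.6$.
Then $m(Q+1)=\Omega(\sqrt q)$.
\end{lem}

\begin{proof}
Let $r=10m^2$.  We can assume $r\le q/2$.
Choose sets $S_1,\dots,S_r$ independently: uniformly random single points in the positive case, and uniformly random lines in the negative case.
Let $f$ be the indicator of their union.
Let $\cD$ pick a uniform index $i\in[r]$ and then a uniform point of $S_i$.
In the positive case, $f\in\cL$.
In the negative case, $f$ is $1/2$-far, as each member of $\cL$ vanishes on at least half of every line.

We can draw all the samples in advance.
Except with probability $m^2/r=1/10$, their indices are distinct.
Given distinct indices, the samples are independent uniform points in both cases.
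Condition also on the samples, and let $f_0$ be the indicator of the set they form.
A random line through a given point contains another given point with probability $1/(q+1)$, and an unconditioned random line contains it with probability $1/q$.
Hence $\Pr[f(y)\ne f_0(y)]\le r/q$ for each $y$, in both cases.

We use the hybrid argument~\cite{BBBV}.
Let $\varphi_j$ be the state before the $j$th query in the run with oracle $f_0$, and let $P_f$ project onto the queries where $f\ne f_0$.
The final states for $f$ and $f_0$ are at distance at most $2\sum_j\|P_f\varphi_j\|$, and the expectation of this sum is at most $2Q\sqrt{r/q}$.
The run with $f_0$ is the same in both cases.
So the two acceptance probabilities differ by at most $1/10+4Q\sqrt{r/q}$.
This must be at least $1/5$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
If $f\in\cL$, then all lines have density at most $1/2$, and so does $X$.
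Thus Algorithm~\ref{alg:lines} accepts with probability at least $9/10$.
If $f$ is $\eps$-far, then by Lemma~\ref{lem:radon}, with probability at least $9/10$, one of the sets examined in Step 3 has density above $1/2+\alpha/2$.
The algorithm therefore rejects with probability at least $8/10$.
It makes $O(\eps^{-5}\log(2/\eps))$ queries.

For classical samples, Lemma~\ref{lem:linesLower} gives $m+Q=\Omega(q^{1/4})=\Omega(N^{1/8})$.

Now consider a $1/3$-tester that makes $Q$ queries and calls to a sampler with garbage.
An oracle for a function $s\colon[R]\to X$ yields the sampler $\ket0\mapsto R^{-1/2}\sum_i\ket{s(i)}\ket i$ for the empirical distribution of $s$, at the cost of one oracle call.
Let the values of $s$ be independent samples from $\cD$.
For large $R$, the empirical distribution is within total variation distance $0.01$ of $\cD$ with probability $0.99$.
So the tester distinguishes members of $\cL$ from $1/2$-far inputs with success probability at least $0.65$.

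Zhandry's theorem on small-range distributions~\cite{Zha} states the following.
If $s$ is instead formed by drawing $m$ samples from $\cD$ and letting each $s(i)$ be an independent uniform choice among them, then the output distribution of a $Q$-query algorithm changes by $O(Q^3/m)$.
We thus obtain an algorithm as in Lemma~\ref{lem:linesLower} with $m=O(Q^3)$.
Hence $Q^4=\Omega(\sqrt q)$, that is, $Q=\Omega(N^{1/16})$.
\end{proof}

\section{Discussion}

A constant number of quantum examples can do the work of any number $o(N/\log N)$ of classical examples in distribution-free testing, and of no more.

For constant $\eps$, the first term of Theorem~\ref{thm:simulation} is also optimal in $\delta$.
To see this, take $\lambda=\sqrt{\delta/2}$ and the property $\{f:|f|\le\delta N/4\}\cup\cP(\cG_{2,\lambda})$.
By Lemma~\ref{lem:absorb}, $\delta$-far inputs have $\omega\ge\delta/2$, while the sparse members have $\omega\le\delta/4$.
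As in Algorithm~\ref{alg:main}, this gives a $\delta$-tester with $O(\delta^{-2}\log(2/\delta))$ quantum examples.
Lemma~\ref{lem:lower} gives a classical lower bound of $\Omega(\delta N/\log N)$ at $\eps=1/3$.
This matches Theorem~\ref{thm:simulation} up to a constant factor for $N^{-1/11}\le\delta\le1/5400$.

The property $\cP_K$ was designed for the separation, and it would be interesting to find a familiar property with a comparable gap.
We have not addressed running time.
It is also open whether a tester that uses \emph{only} quantum examples, and works for all $\eps$, can be exponentially better than every tester with classical samples and quantum membership queries.

\begin{thebibliography}{99}

\bibitem{AA} S.~Aaronson and A.~Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. \emph{SIAM Journal on Computing}, 47(3), 2018.

\bibitem{AKKT} S.~Aaronson, R.~Kothari, W.~Kretschmer, and J.~Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. In \emph{Proc.\ of 35th CCC}, 2020.

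\bibitem{AT} D.~Aharonov and A.~Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. In \emph{Proc.\ of 35th ACM STOC}, 2003.

\bibitem{ABCGM} N.~Alon, E.~Blais, S.~Chakraborty, D.~Garc\'{\i}a-Soriano, and A.~Matsliah. Nearly tight bounds for testing function isomorphism. \emph{SIAM Journal on Computing}, 42(2), 2013.

\bibitem{AW} S.~Arunachalam and R.~de~Wolf. Optimal quantum sample complexity of learning algorithms. \emph{Journal of Machine Learning Research}, 19, 2018. arXiv:1607.00932.

\bibitem{AS} A.~At{\i}c{\i} and R.~A. Servedio. Quantum algorithms for learning and testing juntas. \emph{Quantum Information Processing}, 6(5), 2007. arXiv:0707.3479.

\bibitem{Bel} A.~Belovs. Quantum algorithm for distribution-free junta testing. arXiv:1903.08462, 2019.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5), 1997.

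\bibitem{BFH} E.~Blais, R.~Ferreira Pinto Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. In \emph{Proc.\ of 53rd ACM STOC}, 2021.

\bibitem{BGGS} S.~Bravyi, D.~Gosset, D.~Grier, and L.~Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963, 2021.

\bibitem{Bsh} N.~H. Bshouty. Almost optimal distribution-free junta testing. arXiv:1901.00717, 2019.

\bibitem{BJ} N.~H. Bshouty and J.~C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM Journal on Computing}, 28(3), 1999.

\bibitem{BFNR} H.~Buhrman, L.~Fortnow, I.~Newman, and H.~R\"ohrig. Quantum property testing. \emph{SIAM Journal on Computing}, 37(5), 2008. arXiv:quant-ph/0201117.

\bibitem{CNS} M.~C. Caro, P.~Naik, and J.~Slote. Testing classical properties from quantum data. arXiv:2411.12730, 2024.

\bibitem{GGR} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45(4), 1998.

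\bibitem{HLM} A.~W. Harrow, C.~Y.-Y. Lin, and A.~Montanaro. Sequential measurements, disturbance and property testing. In \emph{Proc.\ of 28th ACM-SIAM SODA}, 2017. arXiv:1607.03236.

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS}, 43(4), 2006.

\bibitem{JMSW} F.~G. Jeronimo, N.~Magrafta, J.~Slote, and P.~Wu. Coherence in property testing: Quantum-classical collapses and separations. arXiv:2411.15148, 2024.

\bibitem{MLZ} G.~Ma, H.~Li, and J.~Zhao. Quantum Radon transforms and their applications. \emph{IEEE Transactions on Quantum Engineering}, 3, 2022.

\bibitem{Naik} P.~Naik. Quantum copy complexity of testing monotonicity and other properties. arXiv:2611.33340, 2026.

\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.

\bibitem{VV} G.~Valiant and P.~Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{Proc.\ of 43rd ACM STOC}, 2011.

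\bibitem{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47(2), 2019.

\bibitem{Zha} M.~Zhandry. How to construct quantum random functions. In \emph{Proc.\ of 53rd IEEE FOCS}, 2012.

\end{thebibliography}

\end{document}
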